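# An inertial projection method for convex constrained Minty equations without continuity assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim, Kumam, Abubakar and Abubakar (J. Inequal. Appl. 2021:189) gave a convergence theorem for an inertial derivative-free projection method applied to monotone, Lipschitz continuous equations with convex constraints. We modify the method so that neither monotonicity nor continuity is needed. The mapping, defined on a real Hilbert space, is only assumed to be locally bounded and to satisfy Minty's inequality with respect to one feasible point. For arbitrary bounded nonnegative inertial parameters, the whole sequence converges in norm to a feasible generalized zero, which is an ordinary zero if the mapping is continuous there. When the mapping has a modulus of continuity, with jumps allowed, we bound a Goldstein-type residual at one feasible point for a whole interval of radii at once. The method does not use the modulus. In high dimension, and in a stated range of the parameters, the bound is optimal up to an absolute constant, even among randomized methods restricted to monotone mappings and one linear constraint.

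**Keywords:** Inertial algorithm; Nonlinear equations; Derivative-free method; Projection method; Discontinuous mapping; Evaluation complexity

## 1 Introduction

This paper concerns the problem

$$\text{find } x\in\mathcal C \text{ such that } h(x)=0, \tag{1}$$

where $\mathcal C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $h:\mathcal H\to\mathcal H$ is available only through its values. Optimality conditions of convex programs and games have this form. For nonsmooth data, $h$ is assembled from subgradients and has jumps.

The standard derivative-free approach is the hyperplane projection method of Solodov and Svaiter [2]. Liu and Feng [3] equipped it with a Dai–Yuan direction, and Ibrahim et al. [1] added an inertial step. Theorem 4.7 of [1] asserts that the resulting method, IPDY, converges to a solution when $\mathcal H=\mathbb R^n$, problem (1) is solvable, and $h$ is monotone and Lipschitz continuous. The inertial parameters must satisfy $\theta_k\le\theta<1$ and $\theta_k\|x_k-x_{k-1}\|^2\le k^{-2}$, and no rate is given. The proof applies the hypotheses on $h$ at points outside $\mathcal C$, so we read them as holding on the whole space.

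Later projection methods allow generalized monotonicity, dispense with Lipschitz continuity, or remove the summability condition on the inertia [4–6]. Under Minty-type conditions, Dang and Lan [7] obtained rates for Hölder continuous mappings, and Ye and He [8] obtained convergence of the whole sequence in $\mathbb R^n$ by storing every hyperplane. An anchored method without local Lipschitz continuity is analyzed in [9]. These results retain continuity. In another direction, which we do not pursue, Minty's condition can be weakened if Lipschitz continuity is kept [10, 11].

For discontinuous mappings, the closest predecessors are Konnov's combined relaxation methods [12] and the bundle method of Burachik, Sagastizábal and Svaiter [13]. Both work in finite dimension and find a separating hyperplane by an inner loop, the former under Minty-type assumptions. For monotone mappings, strong convergence can be obtained by iterative regularization [14]. Extragradient methods attain gap bounds throughout the Hölder scale, including the nonsmooth end [15], and can do so adaptively [16]. Without monotonicity, however, averaging a long trajectory does not locate an approximate solution.

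This leaves the following question: *can an inertial projection method converge without monotonicity or continuity, and also attain the best possible dimension-free rate for whatever regularity the mapping has?*

We show that it can. Since $\|h(x)\|$ need not be small near a solution when $h$ has jumps, we use the analogue of Goldstein's stationarity measure [17],

$$r_\delta(x):=\operatorname{dist}\bigl(0,\operatorname{conv}h(B(x,\delta))\bigr),\qquad \delta\ge0, \tag{2}$$

where $B(x,\delta)$ is the closed ball. Thus $r_0(x)=\|h(x)\|$. Suppose that $h$ is locally bounded and has a Minty point (Definition 2.2) within distance $R$ of the starting point. Our results are as follows.

* **Convergence** (Theorem 4.5(i)). For any bounded nonnegative inertial parameters, the iterates converge in norm to a point $\bar x\in\mathcal C$ with $r_\delta(\bar x)=0$ for all $\delta>0$. This point solves (1) if $h$ is continuous at $\bar x$.
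* **Rate** (Theorem 4.5(ii), Remark 4.6). Let $h$ have a modulus $\omega$, which need not vanish at $0^+$. Let the initial step length satisfy $a\le R$, and let $\theta_k\le1$. After $N\ge64R^2/a^2$ evaluations, the method has found one point $y\in\mathcal C$ such that, with an absolute constant $c$,
$$r_\delta(y)\le c\,\omega\Bigl(\frac R{\sqrt N}\Bigr)\min\Bigl\{1,\frac{R}{\delta\sqrt N}\Bigr\}\qquad\text{for all }0\le\delta\le3a. \tag{3}$$
* **Optimality** (Theorem 5.3). For every modulus and every $\delta\le R/12$, no deterministic or randomized method improves on (3) by more than an absolute constant in high dimension. This holds even for monotone $h$ and a hyperplane $\mathcal C$.

For example, if $\|h\|\le M$, then (3) gives $r_\delta(y)=O(MR/(\delta\sqrt N))$. For Hölder mappings and $\delta=0$, the order in (3) is the known one [7]. For monotone Hölder mappings, the product $(R/\sqrt N)\,\omega(R/\sqrt N)$ is the familiar gap rate [15]. To our knowledge, the new contributions are convergence under the above hypotheses, the bound at all radii without monotonicity, and its optimality for every modulus and radius in the stated range. The results concern a modified method. Example 3.1 shows that IPDY itself breaks down without continuity.

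Section 2 collects definitions and auxiliary facts. Section 3 describes the method, Section 4 analyzes it, and Section 5 constructs the worst-case problem.

## 2 Preliminaries

We write $\mathbf{SOL}(h,\mathcal C)$ for the solution set of (1) and $P_S$ for the projection onto a nonempty closed convex set $S$. For a vector $p$, put $\hat p=p/\|p\|$ if $p\ne0$ and $\hat p=0$ otherwise. The vector $\hat h(x)$ is the normalization of $h(x)$. A positive number divided by $0$ is read as $+\infty$.

**Definition 2.1** The mapping $h$ is

(i) *monotone* if $\langle h(x)-h(z),x-z\rangle\ge0$ for all $x,z$;

(ii) *locally bounded* if it is bounded on some neighborhood of each point;

(iii) *hemicontinuous* if it is weakly continuous along every line.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. We say that $h$ *has modulus* $\omega$ if $\|h(x)-h(z)\|\le\omega(\|x-z\|)$ whenever $x\ne z$.

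Examples are $Lt^\nu$ with $0\le\nu\le1$, and $M+Lt$. We also use the local quantity

$$\operatorname{osc}(t;x,\delta):=\sup\{\|h(z)-h(z')\|:\ z,z'\in B(x,\delta),\ \|z-z'\|\le t\}\in[0,\infty].$$

**Definition 2.2** The sets of *Minty points* and of *generalized zeros* are

$$\mathcal M:=\{x\in\mathcal C:\langle h(z),z-x\rangle\ge0\ \ \forall z\in\mathcal H\},\qquad \mathcal Z:=\{x\in\mathcal C: r_\delta(x)=0\ \ \forall\delta>0\}.$$

The set $\mathcal M$ is closed and convex, and $\mathbf{SOL}(h,\mathcal C)\subset\mathcal Z$. The following facts are standard.

**Lemma 2.3** ([18])

(i) *If $S$ is nonempty, closed and convex, then $\langle x-P_Sx,z-P_Sx\rangle\le0$ for all $x\in\mathcal H$ and $z\in S$.*

(ii) *A monotone mapping $h:\mathcal H\to\mathcal H$ is locally bounded and has a maximal monotone, possibly set-valued, extension $A$. If $h$ is hemicontinuous, then $A=h$.*

(iii) *If $A$ is maximal monotone and $\lambda>0$, then $I+\lambda A$ is surjective.*

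**Lemma 2.4**

(i) *$\mathcal M\subset\mathcal Z$.*

(ii) *If $x\in\mathcal Z$ and $h$ is continuous at $x$, then $h(x)=0$.*

(iii) *If $h$ is monotone, then $\mathcal Z=\mathcal M$. If it is also hemicontinuous, both sets equal $\mathbf{SOL}(h,\mathcal C)$.*

*Proof* (i) Let $x\in\mathcal M$ and $\delta>0$. Let $b$ be the element of least norm in the closed convex hull of $h(B(x,\delta))$. By Lemma 2.3(i), $\langle h(z),b\rangle\ge\|b\|^2$ on $B(x,\delta)$. If $b\ne0$, then $z=x-\delta\hat b$ gives $\langle h(z),z-x\rangle<0$, a contradiction.

(ii) Let $\delta\downarrow0$ in $\|h(x)\|\le r_\delta(x)+\sup_{z\in B(x,\delta)}\|h(z)-h(x)\|$.

(iii) Let $x\in\mathcal Z$ and $y\in\mathcal H$, and let $\|h\|\le M$ near $x$. For small $\delta$ and $z\in B(x,\delta)$, monotonicity gives

$$\langle h(y)-h(z),y-x\rangle\ge-\delta(\|h(y)\|+M).$$

Taking convex combinations of the values $h(z)$ that tend to $0$, and then letting $\delta\downarrow0$, we get $\langle h(y),y-x\rangle\ge0$. Hence $x\in\mathcal M$. If $h$ is hemicontinuous, take $y=x-sh(x)$, divide by $s$ and let $s\downarrow0$. This gives $h(x)=0$. □

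**Remark 2.5** Generalized zeros cannot be avoided, even for monotone mappings. Let $\sigma(s)=1$ for $s\ge0$ and $\sigma(s)=-1$ for $s<0$. On $\mathbb R^2$, let $h_c(s,s')=(\sigma(s),0)$, except that $h_c(0,c)=0$. Each $h_c$ is a selection of the subdifferential of $(s,s')\mapsto|s|$, and its only zero is $(0,c)$. A deterministic method sees the same values for all but countably many $c$, so it cannot converge to that zero for every $c$.

**Lemma 2.6** *If $p\ne0$, then $\|\hat p-\hat q\|\le2\|p-q\|/\|p\|$ for every $q$.*

*Proof* We have $\bigl\|p-\|p\|\hat q\bigr\|\le\|p-q\|+\bigl|\|q\|-\|p\|\bigr|\le2\|p-q\|$. □

## 3 Proposed method

IPDY looks for a single trial point $z=w+\alpha d$ whose value separates the inertial point $w$ from the solutions. Without continuity, such a point need not exist.

**Example 3.1** Let $h(s,s')=(2\sigma(s),\sigma(s'))$ away from the origin, and let $h(0)=0$. This is a selection of the subdifferential of $2|s|+|s'|$, so it is monotone. Start IPDY with $x_0=x_1=(0,1)$ and $\mathcal C=\mathbb R^2$. Then $w_1=(0,1)$, $d_1=-(2,1)$, and $-\langle h(w_1+\alpha d_1),d_1\rangle=-3$ for all $\alpha\in(0,1]$. The line search (10) of [1] therefore never terminates.

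We replace the line search by a run of normalized extragradient steps and add up the Minty inequalities at all its trial points. The resulting halfspace is accepted once its squared distance from $w$ is at least proportional to the number of evaluations spent. If this never happens within the run, the failure itself certifies that $w$ has a small residual.

**Algorithm 1** (Inertial projection method with aggregated hyperplanes)

**(S.0)** Choose $x_1\in\mathcal C$, $a>0$ and $\theta\ge0$. Set $x_0:=x_1$, $Q_0:=\mathcal H$, $k:=1$, and the level $m:=0$.

**(S.1)** Choose any $\theta_k\in[0,\theta]$ and compute

$$v_k=x_k+\theta_k(x_k-x_{k-1}),\qquad w_k=P_{\mathcal C}(v_k).$$

Define

$$T_k=\{x:\langle v_k-w_k,x-w_k\rangle\le0\},\qquad W_k=\{x:\langle x_1-x_k,x-x_k\rangle\le0\}.$$

**(S.2)** Put $w=w_k$, $t=t_m:=2^{-m}a$, $s_0=0$ and $\Gamma_0=0$. For $j=1,\dots,4^m$, compute

$$\begin{aligned}u_j&=w-ts_{j-1},& z_j&=u_j-t\hat h(u_j),\\ s_j&=s_{j-1}+\hat h(z_j),\qquad&\Gamma_j&=\Gamma_{j-1}+\langle\hat h(z_j),w-z_j\rangle,\end{aligned} \tag{4}$$

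and leave the loop as soon as

$$\Gamma_j>\tfrac12\,t\sqrt j\,\|s_j\|. \tag{5}$$

**(S.3)** If (5) was met (*serious step*), set

$$j_k=j,\qquad H_k=\{x:\langle s_j,w_k-x\rangle\ge\Gamma_j\},\qquad Q_k=Q_{k-1}.$$

Otherwise (*null step*), record $y_m:=w_k$, set $H_k=\mathcal H$ and $Q_k=Q_{k-1}\cap W_k$, and increase $m$ by one.

**(S.4)** Compute

$$x_{k+1}=P_{Q_k\cap W_k\cap T_k\cap H_k}(x_1). \tag{6}$$

**(S.5)** Increase $k$ by one and go to (S.1).

**Remark 3.2** Each pass through (4) uses two evaluations of $h$, and each outer iteration uses one projection onto $\mathcal C$. At level $m$, the set in (6) is an intersection of at most $m+3$ halfspaces. Reaching level $m\ge1$ takes at least $2\cdot4^{m-1}$ evaluations. Hence only $O(\log N)$ vectors are stored after $N$ evaluations.

**Remark 3.3** Several ingredients are borrowed.

* For $j=1$, $H_k$ is the halfspace of [2]. Inner loops with serious and null steps appear in [12, 13].
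* Recursion (4) is Korpelevich's method [19] with normalized values. Normalization and the weights $1/\|h(z_j)\|$ used below are known to give adaptivity in convex minimization [20].
* Certifying a Goldstein residual by a window of online gradient steps is an idea of [21].
* Step (6) is of Haugazeau type [22] and lies between his two-halfspace scheme and the shrinking projection method [23]. Such schemes are known to tolerate inertia [24], and the use of $T_k$ follows [25].

The analysis rests on the following hypotheses.

**Assumption 1**

(B1) The set $\mathcal M$ is nonempty. We fix $R>0$ with $R\ge\operatorname{dist}(x_1,\mathcal M)$.

(B2) The mapping $h$ is locally bounded.

By Lemmas 2.3 and 2.4, both hold whenever $h$ is monotone and (1) is solvable.

## 4 Convergence result

We first study the inner loop, then the outer iteration, and finally combine the two. The first two lemmas hold for an arbitrary mapping $h$. Write $e_i=\hat h(u_i)$ and $g_i=\hat h(z_i)$.

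**Lemma 4.1** *For every index $j$ reached in (S.2),*

$$\frac2t\,\Gamma_j=\|s_j\|^2+\sum_{i=1}^j\bigl(\|e_i\|^2-\|g_i-e_i\|^2\bigr), \tag{7}$$

*and $u_j,z_j\in B(w,3t\sqrt j)$.*

*Proof* We have $w-z_i=t(s_{i-1}+e_i)$ and $2\langle g_i,s_{i-1}\rangle=\|s_i\|^2-\|s_{i-1}\|^2-\|g_i\|^2$. Summation gives (7), since

$$2\langle g_i,e_i\rangle-\|g_i\|^2=\|e_i\|^2-\|g_i-e_i\|^2.$$

The left side of this last identity is at least $-3$. So if (5) fails at $j$, then $\|s_j\|^2-3j\le\sqrt j\,\|s_j\|$, which implies $\|s_j\|\le\sqrt{8j}$. The points $u_{j+1}$ and $z_{j+1}$ then lie within distance $t(\sqrt{8j}+1)\le3t\sqrt{j+1}$ of $w$. The claim for $j=1$ is immediate. □

**Lemma 4.2** *Every recorded point $y_m$ satisfies*

$$\|h(y_m)\|\le2\operatorname{osc}(t_m;y_m,t_m), \tag{8}$$

$$r_\delta(y_m)\le\frac{17\,t_m}{\delta}\operatorname{osc}(t_m;y_m,\delta)\qquad\text{for }3t_m\le\delta\le3a. \tag{9}$$

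*Proof* Put $w=y_m$ and $t=t_m$. The test (5) failed for every $j\le4^m$.

For (8), we may assume that $h(w)\neq0$. Failure at $j=1$ means $2\langle g_1,e_1\rangle\le\|g_1\|$. Since $\|e_1\|=1$ and $\|g_1\|\in\{0,1\}$, this gives $\|g_1-e_1\|\ge1$. Lemma 2.6 now yields $\|h(w)\|\le2\|h(w)-h(z_1)\|$, which proves (8).

For (9), let $\Omega=\operatorname{osc}(t;w,\delta)$, which we may assume finite, and let $j=\lfloor\delta^2/(9t^2)\rfloor$. Then

$$1\le j\le4^m,\qquad j\ge\frac{\delta^2}{18t^2}.$$

By Lemma 4.1, $u_i,z_i\in B(w,\delta)$ for $i\le j$. If $h(z_i)=0$ for some $i\le j$, then $r_\delta(w)=0$ and we are done.

Otherwise no $h(u_i)$ with $i\le j$ vanishes either, because $h(u_i)=0$ forces $z_i=u_i$. So $\|e_i\|=1$ for $i\le j$. Put

$$\Lambda=\sum_{i=1}^j\frac1{\|h(z_i)\|}.$$

We have $\|g_i-e_i\|\le2$, and Lemma 2.6 gives $\|g_i-e_i\|\le2\Omega/\|h(z_i)\|$. Hence

$$\sum_{i=1}^j\|g_i-e_i\|^2\le4\Omega\Lambda. \tag{10}$$

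Combining $2\sqrt j\|s_j\|\le\|s_j\|^2+j$ with (7), (10) and the failure of (5), we obtain

$$2\sqrt j\,\|s_j\|\le\frac2t\Gamma_j+4\Omega\Lambda\le\sqrt j\,\|s_j\|+4\Omega\Lambda.$$

Therefore

$$\frac{\|s_j\|}{\Lambda}\le\frac{4\Omega}{\sqrt j}\le\frac{17\,t\,\Omega}{\delta}. \tag{11}$$

The vector $s_j/\Lambda$ is a convex combination of $h(z_1),\dots,h(z_j)$, so (9) follows. □

**Lemma 4.3** *Under (B1), Algorithm 1 is well defined, and the sequence $\|x_k-x_1\|$ is nondecreasing and bounded by $\operatorname{dist}(x_1,\mathcal M)$. Moreover,*

$$\sum_{k=1}^\infty\|x_{k+1}-w_k\|^2\le(1+\theta)^2R^2. \tag{12}$$

*Proof* Let $x^*\in\mathcal M$. Lemma 2.3(i) gives $x^*\in T_k$. Adding the inequalities $\langle g_i,z_i-x^*\rangle\ge0$ gives $\langle s_j,w_k-x^*\rangle\ge\Gamma_j$, so $x^*\in H_k$.

We have $W_1=\mathcal H$. If $x^*\in W_1\cap\dots\cap W_k$, then the set in (6) contains $x^*$. Hence $x_{k+1}$ exists, $\|x_{k+1}-x_1\|\le\|x^*-x_1\|$, and $x^*\in W_{k+1}$ by Lemma 2.3(i). By induction, this holds for all $k$.

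The definition of $W_k$ implies

$$\|x-x_k\|^2\le\|x-x_1\|^2-\|x_k-x_1\|^2\qquad\text{for }x\in W_k. \tag{13}$$

Taking $x=x_{k+1}$ shows that $\|x_k-x_1\|$ is nondecreasing and that $\sum_k\|x_{k+1}-x_k\|^2\le R^2$. Since $x_{k+1}\in T_k$,

$$\|x_{k+1}-w_k\|\le\|x_{k+1}-v_k\|\le\|x_{k+1}-x_k\|+\theta\|x_k-x_{k-1}\|.$$

As $x_0=x_1$, the triangle inequality in $\ell^2$ gives (12). □

**Lemma 4.4** *Assume (B1) and put $D:=3(1+\theta)R+2a$. For every $m\ge0$, the point $y_m$ is recorded after at most $D^2/t_m^2$ evaluations of $h$ in total.*

*Proof* Consider a serious step $k$ at a level at most $m$. Since $x_{k+1}\in H_k$, condition (5) gives

$$\|s_{j_k}\|\,\|x_{k+1}-w_k\|\ge\Gamma_{j_k}>\tfrac12t_m\sqrt{j_k}\,\|s_{j_k}\|.$$

Thus $s_{j_k}\ne0$, and the step uses $2j_k\le8\|x_{k+1}-w_k\|^2/t_m^2$ evaluations. By (12), all these steps together use at most $8(1+\theta)^2R^2/t_m^2$ evaluations.

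In particular, each level ends with a null step. The null steps at levels $0,\dots,m$ use $2\sum_{i=0}^m4^i\le\frac83a^2/t_m^2$ evaluations. The sum of the two bounds is at most $D^2/t_m^2$. □

**Theorem 4.5** *Let Assumption 1 hold, and run Algorithm 1 with any $a>0$, $\theta\ge0$ and $\theta_k\in[0,\theta]$.*

(i) *The sequences $\{x_k\}$, $\{w_k\}$ and $\{y_m\}$ converge in norm to the same point $\bar x\in\mathcal Z$. If $h$ is continuous at $\bar x$, then $\bar x$ solves (1) and $\|h(x_k)\|\to0$. If $h$ is monotone, then $\bar x=P_{\mathcal Z}(x_1)$, and this point solves (1) when $h$ is also hemicontinuous.*

(ii) *Suppose that $h$ has modulus $\omega$. Let $N\ge D^2/a^2$ and $\tau_N:=2D/\sqrt N$. The last point $y\in\mathcal C$ recorded within the first $N$ evaluations satisfies*

$$r_\delta(y)\le\omega(\tau_N)\min\Bigl\{2,\frac{17\,\tau_N}{\delta}\Bigr\}\qquad\text{for all }0\le\delta\le3a. \tag{14}$$

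*Proof* (i) By Lemma 4.3, $\varrho:=\lim_k\|x_k-x_1\|$ exists. If $k$ is a null step and $l>k$, then $x_l\in Q_{l-1}\subset W_k$. Hence (13) gives

$$\sup_{l>k}\|x_l-x_k\|^2\le\varrho^2-\|x_k-x_1\|^2.$$

There are infinitely many null steps by Lemma 4.4, and the right side tends to $0$. So $\{x_k\}$ is a Cauchy sequence. Let $\bar x$ be its limit. By (12), $w_k\to\bar x$. It follows that $\bar x\in\mathcal C$ and $y_m\to\bar x$.

By (B2), there are $M$ and $\delta_0\in(0,3a]$ such that $\|h\|\le M$ on $B(\bar x,2\delta_0)$. Fix $\delta\in(0,\delta_0]$. For large $m$ we have $3t_m\le\delta$ and $B(y_m,\delta)\subset B(\bar x,2\delta)$. Then (9) gives

$$r_{2\delta}(\bar x)\le r_\delta(y_m)\le\frac{34Mt_m}{\delta}\longrightarrow0.$$

Since $r_\delta(\bar x)$ is nonincreasing in $\delta$, we conclude that $\bar x\in\mathcal Z$.

The assertion under continuity follows from Lemma 2.4(ii). If $h$ is monotone, then $\bar x\in\mathcal Z=\mathcal M$, while $\|\bar x-x_1\|\le\operatorname{dist}(x_1,\mathcal M)$ by Lemma 4.3. Thus $\bar x=P_{\mathcal Z}(x_1)$. Lemma 2.4(iii) gives the last assertion.

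(ii) By Lemma 4.4, $y_0$ has been recorded. Let $y=y_m$. Since $y_{m+1}$ has not been recorded, the same lemma gives $N<D^2/t_{m+1}^2$, that is, $t_m<\tau_N$.

By (8), $r_\delta(y)\le\|h(y)\|\le2\omega(t_m)$ for every $\delta\ge0$. For $\delta<3t_m$, this also gives $r_\delta(y)\le17t_m\omega(t_m)/\delta$. For $3t_m\le\delta\le3a$, that bound follows from (9). Since $\omega$ is nondecreasing, (14) follows. □

**Remark 4.6** If $a\le R$ and $\theta\le1$, then $D\le8R$ and $\tau_N\le16R/\sqrt N$. A modulus satisfies $\omega(16t)\le16\omega(t)$, so (14) implies (3) for $N\ge64R^2/a^2$.

For monotone mappings, the convex combination in (2) can be replaced by a single value at a nearby point. The proof is a Brøndsted–Rockafellar type argument.

**Corollary 4.7** *Assume (B1). Let $h$ be monotone with modulus $\omega$, and let $A$ be as in Lemma 2.3(ii). For every $m$ and every $0<\delta\le3a$, there are $y'\in B(y_m,3\delta)$ and $b\in A(y')$ with $\|b\|\le34\,t_m\omega(t_m)/\delta$.*

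*Proof* Use the notation of the proof of Lemma 4.2 and put $\varepsilon=17t\omega(t)/\delta$. If $\delta<3t$, take $y'=w$ and $b=h(w)$, and apply (8). If $\delta\ge3t$ and $h(z_i)=0$ for some $i\le j$, take $y'=z_i$ and $b=0$.

Otherwise, let $\pi_i=1/(\Lambda\|h(z_i)\|)$ and $\bar z=\sum_{i\le j}\pi_iz_i\in B(w,\delta)$. By Lemma 2.3(iii), there are $y'$ and $b\in A(y')$ with $y'+(\delta/\varepsilon)b=\bar z$. From (7) and (10), $-\Gamma_j\le2t\omega(t)\Lambda$. Averaging the inequalities $\langle b,z_i-y'\rangle\le\langle h(z_i),z_i-y'\rangle$ with weights $\pi_i$ and using (11), we get

$$\frac\delta\varepsilon\|b\|^2\le\frac{\langle s_j,w-y'\rangle-\Gamma_j}{\Lambda}\le\varepsilon\Bigl(\delta+\frac\delta\varepsilon\|b\|\Bigr)+\frac2{17}\delta\varepsilon.$$

Thus $q=\|b\|/\varepsilon$ satisfies $q^2\le q+19/17$, so $q\le2$. Finally, $\|y'-w\|\le\delta+q\delta\le3\delta$. □

## 5 A worst-case test problem

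We now compare Algorithm 1 with all methods that use values of $h$. A *method with $N$ evaluations* chooses $N$ query points anywhere in $\mathbb R^n$ and then an output in $\mathcal C$. Each choice is a measurable function of the earlier answers and a random seed. The method may know $\mathcal C$, $\omega$, $R$, $\delta$ and $N$.

The construction starts from Nemirovski's maximum of shifted linear forms [26] and hides its directions in a random orthonormal frame, as in [27]. To cover every modulus, we need a replacement for the subgradient of a maximum that is monotone, bounded and Lipschitz, and that still reveals only one direction per query. Running maxima provide it.

For $f\in\mathbb R^K$, define

$$\kappa=\max\{0,\max_if_i-1\},\quad c_0=0,\quad c_i=\max\{c_{i-1},f_i-\kappa\},\quad p_i=c_i-c_{i-1}. \tag{15}$$

Then $p_i\ge0$ and

$$\sum_{i=1}^Kp_i=c_K=\min\{1,\max\{0,\max_if_i\}\}. \tag{16}$$

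**Lemma 5.1** *If $(p,c)$ and $(p',c')$ correspond to $f$ and $f'$, then*

$$\sum_{i=1}^K(p_i-p_i')(f_i-f_i')\ge\tfrac12\|p-p'\|^2+\tfrac12(c_K-c_K')^2.$$

*Proof* We have $f_i-c_i\le\kappa$, with equality if $p_i>0$. Also $\kappa c_K=\kappa$. Therefore

$$\sum_ip_i(f_i-c_i)=\kappa\ge\sum_ip_i'(f_i-c_i).$$

Adding the same inequality with $f$ and $f'$ exchanged gives

$$\sum_i(p_i-p'_i)(f_i-f'_i)\ge\sum_i(p_i-p'_i)(c_i-c'_i).$$

The numbers $c_i-c_i'$ are the partial sums of $p_i-p_i'$, so the right side equals $\frac12\|p-p'\|^2+\frac12(c_K-c'_K)^2$. □

**Problem 1** Let $K\ge4$, $\xi=1/(8K^{3/2})$ and $\gamma\in(0,1]$. Let $q_0,\dots,q_K\in\mathbb R^n$ be orthonormal, and let $\mathcal C=q_0^\perp$. Put $\psi(x)=\sqrt{1+\|P_{\mathcal C}x\|^2}$ and

$$f_i(x)=1-\langle q_i,x\rangle-\gamma\langle q_0,x\rangle+(K-i)\xi\psi(x),\qquad i=1,\dots,K.$$

With $p(x)$ and $c(x)$ obtained from $f(x)$ by (15), define

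$$F(x)=\sum_{i=1}^Kp_i(x)\nabla f_i(x)=-\sum_{i=1}^Kp_i(x)q_i-\gamma c_K(x)q_0+\xi\beta(x)\nabla\psi(x), \tag{17}$$

where $\beta=\sum_i(K-i)p_i\in[0,K]$.

Let $F_l$ be the mapping obtained by applying (15) and the first formula in (17) to $f_1,\dots,f_l$ only. It does not depend on $q_{l+1},\dots,q_K$. Call a point $x$ *$l$-blind* if $|\langle q_i,x\rangle|\le\frac\xi2\psi(x)$ for all $i\ge l$.

**Lemma 5.2**

(i) *$F$ is monotone, and $\|F(x)-F(x')\|\le3\min\{1,\|x-x'\|\}$.*

(ii) *$F$ has a zero in $\mathcal C$ of norm $2\sqrt K$.*

(iii) *If $x$ is $l$-blind, then $F(x)=F_l(x)$.*

(iv) *Let $K=4N$, $0\le\eta\le\sqrt K/6$ and $\gamma\eta\le1/4$. If $y\in\mathcal C$ is $(N+1)$-blind, then $\langle F(z),q_0\rangle\le-\gamma/2$ for all $z\in B(y,\eta)$.*

*Proof* The function $\psi$ is convex, and both $\psi$ and $\nabla\psi$ are $1$-Lipschitz.

(i) Use primes for quantities at $x'$, and put

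$$d=\|x-x'\|,\qquad\Phi=\|F(x)-F(x')\|,\qquad\Delta=\bigl(\|p-p'\|^2+(c_K-c_K')^2\bigr)^{1/2}.$$

The $f_i$ are convex and $p,p'\ge0$. Hence Lemma 5.1 gives

$$\langle F(x)-F(x'),x-x'\rangle\ge\sum_i(p_i-p_i')\bigl(f_i(x)-f_i(x')\bigr)\ge\tfrac12\Delta^2.$$

So $F$ is monotone, and $\Delta\le\sqrt{2\Phi d}\le\Phi/2+d$. By (17) and the bound $|\beta-\beta'|\le K^{3/2}\Delta$,

$$\Phi\le\Delta+\xi K^{3/2}\Delta+\xi Kd\le\tfrac98\Delta+\tfrac1{16}d\le\tfrac9{16}\Phi+\tfrac{19}{16}d.$$

Thus $\Phi\le3d$. Also $\|F\|\le\sqrt2+\xi K<3/2$ everywhere, so $\Phi\le3$.

(ii) At $x^*=2\sum_{i=1}^Kq_i\in\mathcal C$ we have $\psi(x^*)\le3\sqrt K$. Hence $f_i(x^*)\le-1+3/8<0$ for all $i$, and $p(x^*)=0$.

(iii) For $i>l$,

$$f_i(x)-f_l(x)=\langle q_l-q_i,x\rangle-(i-l)\xi\psi(x)\le0.$$

So the indices $i>l$ do not affect $\kappa$, and $p_i(x)=0$ for them.

(iv) Let $I=\{N+1,\dots,K-1\}$, so that $|I|\ge K/2$. For $i\in I$ we have $\langle q_i,y\rangle\le\frac\xi2(\psi(z)+\eta)$ and $K-i\ge1$. Also $\langle q_0,z\rangle\le\eta$, because $y\in\mathcal C$. Therefore

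$$f_i(z)\ge1-\tfrac\xi2\eta-\gamma\eta-\langle q_i,z-y\rangle.$$

Averaging over $I$ gives

$$\max_if_i(z)\ge1-\gamma\eta-\eta\Bigl(\frac\xi2+\sqrt{\frac2K}\Bigr)\ge1-\frac14-\frac{3\eta}{2\sqrt K}\ge\frac12.$$

By (16), $c_K(z)\ge1/2$. Since $\nabla\psi\perp q_0$, formula (17) gives $\langle F(z),q_0\rangle=-\gamma c_K(z)\le-\gamma/2$. □

**Theorem 5.3** *Let $\omega$ be a modulus, $R>0$, $0\le\delta\le R/12$, $N\ge1$ and $n\ge2^{20}N^5$. Let $\mathcal C\subset\mathbb R^n$ be a hyperplane through the origin. For every method with $N$ evaluations, there is a continuous monotone mapping $h$ with modulus $\omega$ and a zero in $\mathcal C\cap B(0,R)$ such that, with probability at least $1/2$, the output $y$ satisfies*

$$r_\delta(y)\ge\frac1{384}\,\omega\Bigl(\frac R{\sqrt N}\Bigr)\min\Bigl\{1,\frac R{\delta\sqrt N}\Bigr\}. \tag{18}$$

*Proof* Put

$$K=4N,\qquad\tau=\frac R{\sqrt N},\qquad\ell=\frac\tau4,\qquad\eta=\frac\delta\ell,\qquad\gamma=\min\Bigl\{1,\frac1{4\eta}\Bigr\}.$$

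Then $2\ell\sqrt K=R$ and $\eta\le\sqrt K/6$. Let $q_0$ be a unit normal of $\mathcal C$. Draw a uniformly random orthonormal frame $q_1,\dots,q_K$ in $\mathcal C$, independently of the seed, and set

$$h(x)=\tfrac13\,\omega(\ell)\,F(x/\ell).$$

By Lemma 5.2, $h$ is continuous and monotone and has a zero in $\mathcal C$ of norm $R$. It has modulus $\omega$, because $\omega(\ell)\min\{1,d/\ell\}\le\omega(d)$ for all $d>0$.

After rescaling, we may regard the method as querying $F$. Consider the fictitious run in which the $l$th query $x^{(l)}$ is answered by $F_l(x^{(l)})$. Denote its output by $x^{(N+1)}$. For $l\le N+1$, the point $x^{(l)}$ depends only on the seed and $q_1,\dots,q_{l-1}$.

Conditionally on these data, each $q_i$ with $i\ge l$ is uniform on the unit sphere of a subspace of $\mathcal C$ of dimension $n-l$. The conditional expectation of $\langle q_i,x^{(l)}\rangle^2$ is therefore at most $\psi(x^{(l)})^2/(n-K)$. By Markov's inequality and a union bound over at most $K^2$ pairs $(l,i)$, the probability that some $x^{(l)}$ is not $l$-blind is at most

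$$\frac{4K^2}{\xi^2(n-K)}=\frac{256K^5}{n-K}\le\frac12.$$

Outside this event, Lemma 5.2(iii) and induction on $l$ show that the fictitious run coincides with the true run. By Lemma 5.2(iv), every element of $\operatorname{conv}h(B(y,\delta))$ then has inner product at most $-\gamma\omega(\ell)/6$ with $q_0$. Since $\omega(\ell)\ge\omega(\tau)/4$,

$$r_\delta(y)\ge\frac{\omega(\tau)}{24}\min\Bigl\{1,\frac\tau{16\delta}\Bigr\},$$

which implies (18).

Thus (18) holds with probability at least $1/2$ over the frame and the seed. By Fubini's theorem, there is a fixed frame for which it holds with probability at least $1/2$ over the seed. □

**Remark 5.4** Let $x_1=0$, $a\le R$, $\theta\le1$ and $N\ge64R^2/a^2$. Then (3) and (18) agree up to an absolute constant for all $\delta\le\min\{3a,R/12\}$. In this range, one run of Algorithm 1 has the same dimension-free worst-case order as the best randomized method designed for a given modulus and radius. For $\omega(t)=Lt^\nu$ with $0\le\nu\le1$, and for radii $\delta\ge R/\sqrt N$ in this range, that order is

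$$\frac{LR^{1+\nu}}{\delta\,N^{(1+\nu)/2}}.$$

The constraint matters in Theorem 5.3. For monotone Lipschitz mappings and $\mathcal C=\mathbb R^n$, the faster rate $\|h(y)\|=O(LR/N)$ is attainable [28].

## 6 Conclusion

With aggregated hyperplanes and an anchored projection, the conclusion of [1, Theorem 4.7] holds in Hilbert space for every continuous mapping with one Minty point, and for arbitrary bounded nonnegative inertial parameters. For locally bounded discontinuous mappings it holds with generalized zeros. The residual bound adapts to the modulus and, in the range described in Remark 5.4, cannot be improved by more than an absolute constant.

The price is a projection onto $O(\log N)$ halfspaces at each outer iteration. Our guarantees concern the worst case in high dimension. We have not tested the method numerically, and we do not claim that inertia improves the bounds.
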